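# Unmixing Generic Multi-label Subspace Ensembles from the Fewest Noiseless Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-label subspace ensemble (MSE) of Zhou and Tao splits $n$ samples in $\mathbb R^p$ into a sparse residual and one low-rank part for each of $k$ labels. GoDec is the case of one label. We ask how few samples such a decomposition can use. Suppose the data are noiseless with generic values, each label has rank $r$, and each sample has $s$ labels and $t$ outliers, where $sr+t<p$. Put
$$n^*=kr\max\left\{\frac{p-r}{p-sr-t},\ \frac{k-1}{k-s}\right\},$$
omitting the second term if $k=1$. We prove three results. 1) For every label matrix, a continuum of ensembles fits the data when $n<n^*$. 2) For uniformly random labels and outlier positions with $rs\gg\log(kp)$, $(1+o(1))n^*$ samples determine the decomposition with high probability, provided that $n^*=o(kp)$, or $s=1$, or $t=0$ and $r$ divides $p$. 3) If in addition $n^*=O(kr)$ and $p-sr-t\ge4r$, the same number suffices when the labels are hidden. As consequences, we obtain the uniqueness threshold of GoDec at rank proportional to the dimension, and the sample threshold predicted by the replica method for noiseless overcomplete dictionary learning. The results concern uniqueness and do not supply an efficient algorithm.

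## I. Introduction

Many data sets are mixtures of a few structured components, and a decomposition explains such data only if the data determine it. In robust PCA [2], incoherence assumptions guarantee this for one low-rank part and one sparse part. Much less is known when several low-rank parts overlap.

An instructive example is MSE, which Zhou and Tao [1] present as a variant of GoDec. Every label owns a subspace, and a sample is a sum of vectors from the subspaces of its labels plus a sparse residual. They motivate the model by the shortage of training samples in multi-label learning: it has only $k$ subspaces, however many label combinations occur. Their analysis does not determine how many samples these subspaces need. Earlier work on related models leaves three gaps.

Firstly, counting parameters gives only necessary conditions. Such counts are classical in factor analysis with prescribed zeros [3]. Sitharam, Tarifi and Wang [4] developed them into a rigidity theory for rank-one subspaces with known supports and no outliers. That theory concerns finiteness of the solution set rather than uniqueness.

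Secondly, the known uniqueness theorems for hidden labels stay away from the count. With $r=1$, this problem is dictionary learning. The sample sizes in [5], [6] grow with $\binom ks$. For random supports, $O(k\log k)$ samples suffice for square dictionaries [7], and $O((k^2/p)\log(k^2/p))$ suffice for overcomplete ones [8]. When $p=\alpha k$ and $s=\rho k$, replica calculations [9], [10] predict the threshold $n=k\alpha/(\alpha-\rho)$. We know of no earlier proof that it is attained in the overcomplete case.

Thirdly, outliers and large ranks must be handled together. The guarantee in [2] covers ranks up to order $n/\log^2n$ for $n\times n$ matrices. The generic completion theorems of [11] assume that the missing positions are known, and use on the order of $r(p-r)$ samples.

### A. Main Contributions

We first prove a lower bound for every label matrix. It limits all training algorithms, however they exploit label correlations. We then show that random labels attain it, under the conditions in the abstract. This second step is the main result.

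Its proof compares multi-label samples with single-label samples that are randomly erased. The comparison is a linear-algebraic analogue of erasure comparisons in information theory [12], [13], and uses a subspace form of Shearer's inequality [14]. Here it has to be adaptive, because a sample can inform only the labels it carries. To pass from local to global uniqueness, we follow the tangent-space arguments of labeled and unlabeled graph rigidity [15], [16].

Section II gives the model and the lower bound. Section III states the two uniqueness theorems. Section IV derives sharp thresholds. Appendices I–III contain the remaining proofs. The rows of a data matrix are its samples, which we write as column vectors $x_j$.

## II. MSE: A Lower Bound on the Number of Samples

### A. Model

Let $\Omega_i$ be the set of samples with label $i$. With equal ranks $r<p$, MSE training solves
$$\min_{L^i,S}\Big\|X-\sum_{i=1}^kL^i-S\Big\|_F^2\quad\text{s.t.}\quad {\rm rank}(L^i)\le r,\quad L^i_{\overline{\Omega}_i}=0,\quad{\rm card}(S)\le K.\tag{1}$$

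A *pattern* $H$ gives each sample a label set $Y_j\subseteq[k]$ and an outlier set $T_j\subseteq[p]$. Its weights are $w_j=r|Y_j|+|T_j|$. The data are
$$x_j=\sum_{i\in Y_j}D_i\beta_{ij}+\sigma_j,\qquad D_i\in\mathbb R^{p\times r},\quad\beta_{ij}\in\mathbb R^r,\quad\sigma_j\in\mathbb R^{T_j}.\tag{2}$$
Thus $D_i\beta_{ij}$ is row $j$ of $L^i$, and $\sigma_j$ is row $j$ of $S$. The *ensemble* consists of the column spaces $C_i$ of the $D_i$.

Write $z=(D,\beta,\sigma)$. A statement holds for *generic* $z$ if it holds outside a proper algebraic subset, which may depend on $H$. It then holds almost surely under any density.

A *fit* of $X$ is a representation $(H',z')$ of the form (2), with all $D_i'$ of rank $r$ and $\sum_jw_j'\le\sum_jw_j$. It is *supervised* if $Y_j'=Y_j$ for all $j$. Supervised fits give exactly the zero-error solutions of (1) with $K=\sum_j|T_j|$. Their outlier positions are unrestricted. A fit is *true* if it has the same $C_i$, $L^i$ and $S$ as the data.

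### B. Lower Bound

For integers $1\le s\le k$ and $t\ge0$ with $sr+t<p$, put
$$\theta^*=1-\max\left\{\frac{(s-1)r+t}{p-r},\ \frac{s-1}{k-1}\right\}.\tag{3}$$
Here and below $0/0=0$. The number in the abstract is $n^*=kr/\theta^*$.

**Theorem 1 (Lower bound).** *Let $H$ be any pattern. Suppose that $\sum_j(p-w_j)_+<kr(p-r)$, or that some label is absent from fewer than $(k-1)r$ samples. Then, for generic $z$, a continuum of ensembles fits $X$ with the same pattern $H$. In particular, if all $|Y_j|=s$ and $|T_j|=t$, this happens whenever $n\theta^*<kr$.*

The proof is in Appendix I. The first condition is the parameter count, and the second is a block form of the order condition in [3].

## III. Two Uniqueness Theorems for Random Patterns

A *random $(s,t)$-pattern* has prescribed sizes $s/2\le s_j\le s$ and $t_j\le t$. All sets $Y_j,T_j$ are independent and uniform among sets of these sizes. We use an integer version of (3):
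$$\theta=1-\min_{a,b}\ \max\left\{\frac{s-1}a,\ \frac tb\right\},\tag{4}$$
where the integers $a,b$ satisfy $s-1\le a\le k-1$, $b\ge t$ and $ar+b\le p-r$.

**Proposition 1 (Rounding).** *We have*
$$\theta^*-\frac{r+1}{p-r}\le\theta\le\theta^*.$$
*Moreover, $\theta=\theta^*$ if $s=1$, or if $t=0$ and either $r\mid p$ or $p\ge kr$.*

### A. Unmixing with Labels

**Theorem 2 (Supervised uniqueness).** *For each $\epsilon\in(0,1]$ there are $c_1,c_2>0$, depending only on $\epsilon$, with the following property. Suppose $n\theta\ge(1+\epsilon)kr$. Except with probability*
$$c_1(kp)^4e^{-c_2rs},\tag{5}$$
*a random $(s,t)$-pattern is such that, for generic $z$, every supervised fit is true.*

Each subspace needs $r$ clean samples of its own when labels are not mixed. The theorem says that a mixed and corrupted sample is worth at least a fraction $\theta$ of a clean one. The subspaces need not be linearly independent, and $kr$ may be far larger than $p$.

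### B. Unmixing without Labels

**Theorem 3 (Unsupervised uniqueness).** *In Theorem 2, assume also that $\theta\ge\epsilon$ and $p-sr-t\ge4r$. With a failure probability of the form (5), the pattern is such that, for generic $z$, every fit is true after renaming the labels. Its label sets are then the true ones.*

Proposition 1 is proved in Appendix I. Theorems 2 and 3 are proved in Appendices II and III.

## IV. Three Sharp Thresholds

### A. MSE

The rounding in (4) is sometimes a real obstruction.

**Proposition 2 (Failure of the parameter count).** *Let $t=0$, $s\ge2$ and $(k-1)r\le p<kr$, so that $\theta=(k-1-s)/(k-2)$. If all $|Y_j|=s$ and $n\theta<kr$, the conclusion of Theorem 1 holds.*

For example, with $k=3$, $s=2$ and $2r<p<3r$, no number of samples suffices, although $\theta^*>0$.

Now let all sizes equal $s$ and $t$, and let $rs/\log(kp)\to\infty$. The preceding results show that the threshold for supervised uniqueness is $(1+o(1))kr/\theta$ in each of these cases:

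1. $s=1$;
2. $t=0$, and either $r\mid p$ or $p\ge(k-1)r$;
3. $n^*=o(kp)$.

In these cases no label matrix with $s$ labels per sample improves on a random one to leading order. Outside them, we prove only the bounds $kr/\theta^*$ and $(1+o(1))kr/\theta$.

A logarithmic condition is needed. If $k\to\infty$, $rs=o(\log k)$ and $n=O(kr)$, each label is absent from all samples with probability $(1-s/k)^n=k^{-o(1)}$. These events are pairwise negatively correlated, so some label is absent with high probability.

### B. GoDec

**Corollary 1 (Phase boundary).** *Fix $\delta,\rho\in(0,1)$. Let $X=L+S$ be $n\times n$, with $L$ generic of rank $\lfloor\delta n\rfloor$. Let $S$ have generic values on a Bernoulli$(\rho)$ support. The following hold with probability tending to one.*

1. *If $\rho<(1-\delta)^2$, no other decomposition has rank at most ${\rm rank}(L)$ and cardinality at most ${\rm card}(S)$.*
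2. *If $\rho>(1-\delta)^2$, there is a continuum of such decompositions.*

*Proof.* Take $k=s=1$ and condition on the sizes $t_j$. With high probability they are uniformly $(\rho+o(1))n$. In the first case $\theta\to1-\rho/(1-\delta)>\delta$, so Theorem 2 applies. In the second, $(1-\delta-\rho)_+<\delta(1-\delta)$, so Theorem 1 applies. ∎

This curve limits the phase diagram of every algorithm for generic outliers. It does not cover algorithms that exploit special values, such as the $\pm1$ outliers in the experiments of [1].

### C. Dictionary Learning

**Corollary 2 (Sample threshold).** *Fix $0<\rho<\alpha\le1$ and $\gamma>0$. Let $X^T=DB$, where $D$ is a generic $\lfloor\alpha k\rfloor\times k$ matrix. Let the $k\times\lfloor\gamma k\rfloor$ matrix $B$ have generic values on a Bernoulli$(\rho)$ support. The following hold with probability tending to one.*

1. *If $\gamma>\alpha/(\alpha-\rho)$, then $DB$ is the unique sparsest factorization with $k$ atoms, up to permutation and scaling.*
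2. *If $\gamma<\alpha/(\alpha-\rho)$, a continuum of inequivalent dictionaries fits $X$ with the same support.*

*Proof.* Take $r=1$, $t=0$ and condition on the sizes $s_j$. With high probability they are uniformly $(\rho+o(1))k$, so $\theta\to1-\rho/\alpha$. Apply Theorems 3 and 1. ∎

## Appendix I: Analysis of the Lower Bound

An ensemble is in *general position* if every sum of $a$ distinct $C_i$ and $b$ distinct coordinate axes has dimension $\min\{p,ar+b\}$. This holds generically. Put
$$W_j=\sum_{i\in Y_j}C_i+\mathbb R^{T_j},\qquad\mathcal F=\bigoplus_{i=1}^k{\rm Hom}(\mathbb R^r,\mathbb R^p/C_i).$$
The space $\mathcal F$ has dimension $kr(p-r)$ and describes infinitesimal motions of the ensemble. The motions compatible with sample $j$ form the subspace
$$\mathcal K_j=\Big\{\phi\in\mathcal F:\ \sum_{i\in Y_j}\phi_i(\beta_{ij})\equiv0\pmod{W_j}\Big\}.$$
Let $\mathcal K=\bigcap_j\mathcal K_j$, and let $\Phi_H$ be the polynomial map $z\mapsto X$.

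**Lemma 1.** *If all $D_i$ have rank $r$, then, over $\mathbb R$ or $\mathbb C$,*
$${\rm rank}\,d\Phi_H=kr(p-r)-\dim\mathcal K+\sum_j\dim W_j.\tag{6}$$
*If $\mathcal K\ne0$ for generic $z$, then for generic $z$ a continuum of ensembles fits $X$ with pattern $H$.*

*Proof.* Variations of $\beta$ and $\sigma$ produce exactly $\bigoplus_jW_j$. Modulo this space, a variation $\dot D$ acts through $\phi_i=\dot D_i\bmod C_i$. The resulting map on $\mathcal F$ has kernel $\mathcal K$, which gives (6).

Near a generic point the rank is constant, so the fiber of $\Phi_H$ is a manifold with tangent space $\ker d\Phi_H$. A nonzero $\phi\in\mathcal K$ lifts to this tangent space. It is therefore realized by a curve in the fiber along which some $C_i$ has nonzero velocity. ∎

Call $H$ *rigid* if $\mathcal K=0$ at some $z$ in general position. By (6), this then holds for generic $z$.

*Proof of Theorem 1.* In general position, $\mathcal K_j$ has codimension at most $(p-w_j)_+$. So the first condition gives $\mathcal K\neq0$.

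Suppose that label $l$ is absent from fewer than $(k-1)r$ samples. Choose vectors $\mu_i\in\mathbb R^r$, $i\ne l$, not all zero, such that $\sum_{i\in Y_j}\mu_i^T\beta_{ij}=0$ for each of those samples. Choose $u\in C_l$ outside all other $C_i$. Set $\phi_l=0$ and $\phi_i=u\mu_i^T\bmod C_i$ for $i\ne l$.

Then $\phi\ne0$. It satisfies the constraints of samples without $l$ by the choice of $\mu$, and those of samples with $l$ because $u\in W_j$. Lemma 1 applies in both cases.

For the last assertion, some label is absent from at most $n(k-s)/k$ samples. Hence $n\theta^*<kr$ implies one of the two conditions. ∎

*Proof of Proposition 1.* For admissible $a,b$, let $\eta=\max\{(s-1)/a,t/b\}$. Then $(s-1)r+t\le\eta(p-r)$ and $s-1\le\eta(k-1)$. Thus $\theta\le\theta^*$.

For the other inequality, put $\xi=(r+1)/(p-r)$ and $\eta=1-\theta^*+\xi$. As $\theta\ge0$, we may assume $\eta<1$. Take $a=\lceil(s-1)/\eta\rceil$ and $b=\lceil t/\eta\rceil$. Then $s-1\le a\le k-1$, $b\ge t$, and
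$$ar+b\le\frac{1-\theta^*}{\eta}(p-r)+r+1\le(1-\xi)(p-r)+r+1=p-r.$$
So $\theta\ge1-\eta$. The equality cases follow from the choices $(a,b)=(0,p-r)$ and $(a,b)=(\min\{k,\lfloor p/r\rfloor\}-1,0)$. ∎

*Proof of Proposition 2.* Since $p<kr$, there is a nontrivial relation $u_1+\dots+u_k=0$ with $u_i\in C_i$. Any $k-1$ of the subspaces are independent. Hence all $u_i$ are nonzero, their span $E$ has dimension $k-1$, and $E\cap C_i=\mathbb Ru_i$.

Restrict each $\phi_i$ to take values in $(E+C_i)/C_i$. These motions form a space of dimension $kr(k-2)$. Each sample imposes at most $\dim E/(E\cap W_j)\le k-1-s$ conditions on it. So $n\theta<kr$ implies $\mathcal K\ne0$. ∎

## Appendix II: Erasure Bound for Random Patterns

**Proposition 3 (Rigidity).** *For $\epsilon\in(0,1]$ and $n\theta\ge(1+\epsilon)kr$, a random $(s,t)$-pattern is rigid except with probability $2k^2p^2e^{-crs}$, where $c>0$ depends only on $\epsilon$.*

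Three lemmas prepare the proof. Throughout this appendix, fix an ensemble in general position and integers $a,b$ attaining (4).

### A. One Sample

**Lemma 2.** *Let $E_1,\dots,E_q$ be independent subspaces of a finite-dimensional space, and write $E_Z=\bigoplus_{l\in Z}E_l$. Suppose a random set $Z$ contains each index with probability at most $\eta$. Then every subspace $U$ satisfies $\mathbb E\dim(U\cap E_Z)\le\eta\dim U$.*

*Proof.* Let $\delta_l$ be the dimension of the projection of $U\cap E_{[l]}$ to its summand $E_l$. The kernel of this projection is $U\cap E_{[l-1]}$, so $\sum_l\delta_l\le\dim U$. The same filtration applied to $U\cap E_Z$ gives $\dim(U\cap E_Z)\le\sum_{l\in Z}\delta_l$. Take expectations. ∎

For $1\le f\le k$, define
$$\pi_A(f)=\frac\theta k,\qquad\pi_B(f)=\theta\Big(1-\frac1s\Big)\frac{1-e^{-fs/(2k)}}f.$$

**Lemma 3.** *For every subspace $U\subseteq\mathbb R^p/C_i$,*
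$$\mathbb E\big[\dim(U\cap(W_j/C_i))\ \big|\ i\in Y_j\big]\le(1-\theta)\dim U.\tag{7}$$
*Further, fix a set $I$ of $f\ge1$ labels and subspaces $U_i\subseteq\mathbb R^p/C_i$ for $i\in I$. Put*
$$R=\max_{i\in I\cap Y_j}\big[\dim U_i-\dim(U_i\cap(W_j/C_i))\big],$$
*with $R=0$ if $I\cap Y_j=\emptyset$. Then $\mathbb ER\ge\pi(f)\sum_{i\in I}\dim U_i$ for both $\pi=\pi_A$ and $\pi=\pi_B$.*

*Proof.* Draw a uniform set $Y^+$ of $a+1$ labels and order it uniformly. Let $Y_j$ be its first $s_j$ members. Draw a uniform set $T^+$ of $b$ coordinates, and let $T_j$ be a uniform $t_j$-subset of it.

Fix $i\in Y^+$. Modulo $C_i$, the other subspaces indexed by $Y^+$ and the axes in $T^+$ are independent, because $(a+1)r+b\le p$. We apply Lemma 2 conditionally on the sets $Y^+$ and $T^+$.

*Rule A.* Select the first label of the list. Each label is selected with probability $1/k$. Given that $i$ is selected, each other member of $Y^+$ lies in $Y_j$ with probability $(s_j-1)/a$. Each member of $T^+$ lies in $T_j$ with probability $t_j/b$. Both probabilities are at most $1-\theta$.

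Conditioning on the selection of $i$ gives $(Y_j,T_j)$ the same law as conditioning on $i\in Y_j$. So Lemma 2 yields (7). Bounding $R$ below by the term of the selected label gives the claim for $\pi_A$.

*Rule B.* Select the first label of the list that belongs to $I$, provided that it lies in $Y_j$. Each $i\in I$ is selected with probability
$$\frac{\Pr\{Y_j\cap I\ne\emptyset\}}f\ge\frac{1-e^{-fs/(2k)}}f.$$
Given $Y^+$ and the selection of $i$, we claim that each other $l\in Y^+$ lies in $Y_j$ with probability at most $s_j/(a+1)$.

If $l\in I$, condition also on the position $h\le s_j$ of $i$. Then $l$ is uniform among the later positions, so the probability is $(s_j-h)/(a+1-h)\le s_j/(a+1)$.

If $l\notin I$, symmetry among the members of $I\cap Y^+$ shows that the probability equals $\Pr\{l\in Y_j\mid Y^+,\ Y_j\cap I\ne\emptyset\}$. Conditioning on $Y_j\cap I=\emptyset$ can only raise the probability of $l\in Y_j$ above $s_j/(a+1)$. Conditioning on the complement can therefore only lower it. This proves the claim.

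Finally,
$$1-\frac s{a+1}=\frac a{a+1}\Big(1-\frac{s-1}a\Big)\ge\Big(1-\frac1s\Big)\theta.$$
Lemma 2 now gives the claim for $\pi_B$. ∎

### B. Comparison with Erasures

For either choice of $\pi$, define a Markov chain on $\{0,\dots,r\}^k$, starting from $m^0=(r,\dots,r)$. In a state with $f\ge1$ positive coordinates, each of them is lowered by one with probability $\pi(f)$. These events are mutually exclusive, and otherwise the state is unchanged. This is well defined because $f\pi(f)\le1$. The zero state is absorbing. Coordinate $i$ counts the clean samples that label $i$ still needs.

**Lemma 4.** *If the $\beta_{ij}$ are independent standard Gaussian vectors, then*
$$\mathbb E\dim\mathcal K\le(p-r)\,\mathbb E\|m^n\|_1.$$

*Proof.* Let $\mathcal F_m$ consist of the $\phi$ with $\phi_i(e_l)=0$ for all $i$ and all $l>m_i$. Put
$$F_j(m)=\mathbb E\dim(\mathcal F_m\cap\mathcal K_j\cap\dots\cap\mathcal K_n),\qquad F_{n+1}(m)=(p-r)\|m\|_1.$$
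Clearly $F_j(0)=0$. For $m\ne0$, let $I=\{i:m_i>0\}$ and $f=|I|$. Condition on samples $j+1,\dots,n$, and set
$$\mathcal G=\mathcal F_m\cap\bigcap_{l>j}\mathcal K_l,\qquad U_i=\{\phi_i(e_{m_i}):\phi\in\mathcal G\}\quad(i\in I).$$
The evaluation map defining $U_i$ has kernel $\mathcal G\cap\mathcal F_{m-e_i}$. Hence
$$\mathbb E\dim U_i=F_{j+1}(m)-F_{j+1}(m-e_i).\tag{8}$$

Given $Y_j$ and $T_j$, the constraint of sample $j$ is a linear map $\mathcal G\to\mathbb R^p/W_j$ that depends linearly on the coefficients $\beta_{ij}$. Almost surely its rank is the maximum over all coefficients. For $i\in I\cap Y_j$, consider the choice $\beta_{ij}=e_{m_i}$ with all other coefficients zero. Its rank is $\dim U_i-\dim(U_i\cap(W_j/C_i))$.

The actual rank is therefore at least the quantity $R$ in Lemma 3. With (8), that lemma gives
$$F_j(m)\le(1-f\pi(f))F_{j+1}(m)+\pi(f)\sum_{i\in I}F_{j+1}(m-e_i).$$
The right side is the transition operator of the chain applied to $F_{j+1}$. Iterate from $j=1$ to $n$. ∎

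### C. Proof of Proposition 3

By Lemma 4, the probability that the pattern is not rigid is at most $pkr\Pr\{m^n\ne0\}$. It suffices to show that $\Pr\{m^n\ne0\}\le(k+1)e^{-crs}$. We use the Chernoff bound $\Pr\{B\le x\}\le e^{-(\mu-x)^2/(2\mu)}$ for a binomial variable $B$ with mean $\mu\ge x$.

Put $\ell=\ln(16/\epsilon)$ and $s_0=32\ell/\epsilon$.

If $s\le s_0$, use $\pi_A$. A given coordinate remains positive with probability
$$\Pr\{{\rm Bin}(n,\theta/k)<r\}\le e^{-\epsilon^2r/4}\le e^{-\epsilon^2rs/(4s_0)}.$$

If $s>s_0$, use $\pi_B$ and put $f_0=2\ell k/s$. While $f\ge f_0$, each step lowers some coordinate with probability at least $(1-\epsilon/8)\theta$. Over the first $\lceil(1+\epsilon/2)kr/\theta\rceil$ steps, the corresponding binomial variable has mean at least $(1+\epsilon/4)kr$. Only $kr$ decrements are possible. Hence $f<f_0$ after these steps, except with probability $e^{-\epsilon^2kr/40}\le e^{-\epsilon^2rs/40}$.

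At least $\epsilon kr/(4\theta)$ steps remain. Since $\pi_B$ is decreasing, each positive coordinate is now lowered with probability at least $\theta s/(4\ell k)$ per step. The corresponding binomial mean is at least $\epsilon rs/(16\ell)\ge2r$. So a given coordinate remains positive with probability at most $e^{-\epsilon rs/(128\ell)}$.

A union bound over the coordinates finishes both cases. ∎

## Appendix III: Analysis of Uniqueness

We use the algebraic form of Sard's theorem [17, Proposition III.10.6]: for a complex polynomial map, the image of the points where the differential has rank at most $q$ has Zariski closure of dimension at most $q$.

**Lemma 5.** *Suppose $H$ remains rigid after deleting any one sample, and all $w_j<p$. There is a nonempty Zariski open set of complex parameters $z$ on which every fit, real or complex, has the following properties.*

1. *Near $z$ and $z'$, the maps $\Phi_H$ and $\Phi_{H'}$ are submersions into the same complex manifold.*
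2. *For every $j$, $W_j'=W_j$, $\dim W_j'=w_j'$ and $T_j'\subseteq T_j$.*

*On this set, $\bigcap_{j\in\Omega_i}W_j=C_i$ for every $i$.*

*Proof.* Let $\mathcal X_H$ be the Zariski closure of the complex image of $\Phi_H$. It is irreducible. By (6), its dimension is $\Delta=kr(p-r)+\sum_jw_j$. Every pattern $H'$ allowed in a fit has $\dim\mathcal X_{H'}\le\Delta$, and there are finitely many such patterns.

Require that $z$ be in general position and that $\mathcal K=0$ after any one deletion. Require also that $X$ avoid the following sets:

- the singular locus of $\mathcal X_H$;
- every such $\mathcal X_{H'}$ different from $\mathcal X_H$;
- for every such $H'$, the closure of the image of the points where ${\rm rank}\,d\Phi_{H'}<\Delta$.

Each of these sets meets $\mathcal X_H$ in a proper closed subset. So the requirements define a nonempty Zariski open set of $z$.

For any fit, $\mathcal X_{H'}=\mathcal X_H$, and both differentials have as image the tangent space $\mathcal T$ at $X$. This proves the first property.

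Suppose an element of $\mathcal T$ vanishes in every sample except $j$. Its motion $\phi$ satisfies the constraints of all other samples, so $\phi=0$. Its $j$th sample therefore lies in $W_j$. Varying the coefficients and outliers of sample $j$ in the fit produces every vector of $W_j'$ in this way. Thus $W_j'\subseteq W_j$.

Formula (6) for the fit gives
$$\sum_jw_j\le\sum_j\dim W_j'\le\sum_jw_j'\le\sum_jw_j.$$
Hence $W_j'=W_j$ and $\dim W_j'=w_j'$. By general position and $w_j<p$, the space $W_j$ contains no axis outside $T_j$. So $T_j'\subseteq T_j$.

Finally, suppose $u\in\bigcap_{j\in\Omega_i}W_j$ lies outside $C_i$. Then $\phi_i=ue_1^T$, with all other blocks zero, is a nonzero element of $\mathcal K$. This is impossible. ∎

### A. Proof of Theorem 2

We may assume $kr\ge2/\epsilon$, since otherwise (5) exceeds one for a suitable $c_1$. Consider the first $n_1=\lceil(1+\epsilon)kr/\theta\rceil$ samples. A positive value of (4) is at least $1/p$, so $n_1\le3kp^2$.

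Deleting one of these samples leaves at least $(1+\epsilon/2)kr/\theta$ of them. By Proposition 3 and a union bound, all these deletions are rigid, except with probability (5). Adding samples preserves rigidity, so Lemma 5 applies to $H$.

A supervised fit now satisfies
$$C_i'\subseteq\bigcap_{j\in\Omega_i}W_j'=C_i,$$
so $C_i'=C_i$. The sum defining $W_j$ is direct, and $T_j'\subseteq T_j$. Hence all components of each $x_j$ agree with the true ones. ∎

### B. Proof of Theorem 3

Let $N_j=W_j^\perp$. For a set $J$ of samples, define
$$\Lambda(J)=\Big\{\lambda\in\mathbb R^J:\ \sum_{j\in J}\lambda_j\omega_j=0\ \text{ whenever }\omega_j\in N_j\text{ and }\sum_{j\in J}\omega_j=0\Big\}.$$
This space contains the constants and is closed under coordinatewise products. So it consists of the vectors that are constant on the blocks of some partition of $J$. The sums of the $N_j$ over these blocks are independent subspaces.

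Call label $i$ *connected* if $\Lambda(\Omega_i)$ contains only constants.

**Lemma 6.** *Under the assumptions of Theorem 3, all labels are connected for generic $z$, except on an event with probability of the form (5).*

*Proof.* Connectedness is determined by the dimensions of sums of the $N_j$. There are finitely many patterns, so we may fix one ensemble in general position at which all these dimensions take their generic values.

Fix a label $i$ and a splitting $C_i^\perp=B_1\oplus B_2$ with both summands nonzero. Given $i\in Y_j$, let $q_1$ and $q_2$ be the probabilities that $N_j\subseteq B_1$ and $N_j\subseteq B_2$. Put $q_0=1-q_1-q_2$. Applying (7) to a line in $B_h^\perp/C_i$ gives $q_h\le1-\epsilon$ for $h=1,2$.

We first bound $q_0$ from below. Put $M=\lceil3/\epsilon\rceil$. Draw two independent copies of $(Y_j\setminus\{i\},T_j)$. Transform the first into the second in $M$ steps, exchanging their differing elements in uniformly random order. Each step exchanges at most $\lceil s/M\rceil$ labels and $\lceil t/M\rceil$ coordinates. By symmetry, every intermediate pair has the original uniform law.

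Let $g=p-sr-t$. The assumptions give $r+1\le g/2$ and $g\ge\epsilon(p-r)\ge4\epsilon p/5$. So $p/M<g/2$. Two consecutive spaces $W$ therefore have a sum of dimension at most
$$sr+t+p/M+r+1<p.$$
Their orthogonal complements intersect nontrivially, so no step leads directly from $B_1$ to $B_2$. It follows that $q_1q_2\le Mq_0$. Either $q_0\ge\epsilon/2$, or both $q_1,q_2\ge\epsilon/2$. In both cases,
$$q_0\ge\frac{\epsilon^2}{4M}.\tag{9}$$

Next, $|\Omega_i|$ is a sum of independent indicators with mean at least $rs/2$. So $|\Omega_i|\ge rs/4$, except with probability $e^{-rs/16}$. Condition on such an $\Omega_i$ and split it into sets $J,J'$, each of size at least $h_0=\lfloor rs/8\rfloor$. The samples remain independent.

By iterating (7), the $N_j$ with $j\in J$ span $C_i^\perp$, except with probability $p(1-\epsilon)^{h_0}$. Each $N_j$ has dimension at least $\epsilon(p-r)$. So the partition associated with $\Lambda(J)$ has at most $1/\epsilon$ blocks.

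If $i$ is not connected, a nonconstant zero-one vector in $\Lambda(\Omega_i)$ gives a splitting $B_1\oplus B_2$ with every $N_j$, $j\in\Omega_i$, inside one summand. When the samples in $J$ span, this splitting is determined by the restriction of the vector to $J$, which lies in $\Lambda(J)$. There are thus at most $2^{1/\epsilon}$ candidate splittings.

By (9), each candidate survives the samples in $J'$ with probability at most $(1-\epsilon^2/(4M))^{h_0}$. Summing the failure probabilities over all candidates and labels proves the lemma. ∎

Now take a pattern satisfying Lemma 6 and the hypothesis of Lemma 5, a generic $z$, and any real fit $(H',z')$. Write $D'=[D_1',\dots,D_k']$. For arbitrary $v\in\mathbb R^p$ and $\xi\in\mathbb R^{kr}$, move the fit along
$$D'(\tau)=D'+\tau v\xi^T,$$
keeping its other parameters fixed.

By the submersion property, the resulting curve of data lifts to a holomorphic curve $z(\tau)$ through $z$. For small $\tau$ it stays in the open set of Lemma 5. Hence $W_j(\tau)=W_j'(\tau)$.

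Fix a label $i$, and let $u(\tau)$ be the first column of $D_i(\tau)$. For each $j\in\Omega_i$, the equality $\dim W_j'=w_j'$ gives a unique holomorphic representation
$$u(\tau)=D'(\tau)y_j(\tau)+\nu_j(\tau).$$
Here $y_j$ is supported on the blocks in $Y_j'$, and $\nu_j$ is supported on $T_j'$. Differentiating at zero yields
$$\dot u\equiv(\xi^Ty_j)\,v\pmod{W_j}.$$

If $\omega_j\in N_j$ and $\sum_{j\in\Omega_i}\omega_j=0$, it follows that
$$0=\sum_{j\in\Omega_i}\omega_j^T\dot u=\sum_{j\in\Omega_i}(\xi^Ty_j)\,\omega_j^Tv.$$
The vectors $y_j=y_j(0)$ do not depend on $v$ or $\xi$. As $v$ is arbitrary, $(\xi^Ty_j)_j$ lies in $\Lambda(\Omega_i)$ and is therefore constant. As $\xi$ is arbitrary, all $y_j$ with $j\in\Omega_i$ equal one vector $y$.

We have $y\ne0$, since otherwise $u\in C_i\cap\mathbb R^{T_j}=\{0\}$. Choose a label $i'$ on whose block $y$ is nonzero. Then $i'\in Y_j'$ for every $j\in\Omega_i$, so
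$$C_{i'}'\subseteq\bigcap_{j\in\Omega_i}W_j=C_i.$$
Both spaces have dimension $r$, so they are equal. The $C_i$ are distinct, so $i\mapsto i'$ is a permutation.

After renaming the labels, general position and $W_j'=W_j$ force $Y_j'=Y_j$ and $T_j'=T_j$. The sum defining $W_j$ is direct, so all components agree with the true ones. ∎
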